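# A short proof of asymptotic normality for the kernel dimension reduction estimator, with a corrected variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hu, Follmann & Qin (2011) estimate the distribution function of a response with ignorable missingness by averaging a weighted kernel regression on a scalar working index. Their main theorem asserts asymptotic normality for every index. It is false as printed: the variance formula can be wrong, and the listed conditions leave two biases uncontrolled. We give counterexamples and a one-page proof of a corrected theorem, using only first and second moments and the classical central limit theorem. The index may be misspecified. Beyond the original conditions, we assume a bounded kernel, a bounded and mildly regular index density supported on finitely many intervals, and $Nb^2\to\infty$ for sample size $N$ and bandwidth $b$. The version smoothed in the response also needs continuity and negligible smoothing bias at the point of interest. If the index recovers the conditional distribution of the response, the printed variance is correct and the lower bandwidth restriction weakens to $Nb/\log N\to\infty$.

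**Keywords:** asymptotic linearity; distribution function; ignorable missingness; kernel regression; ratio estimator; working index

## 1 Introduction

When some responses are missing, their distribution can be estimated by fitting a regression to the complete cases and averaging the fitted values over all subjects. With kernel regression, each fitted value is a ratio of random sums and converges more slowly than the average does. The task in proving a limit theorem is to show that these errors average out.

We consider independent copies

$$O_i=(X_i,Y_i,\delta_i),\qquad i=1,\dots,N,$$

of $(X,Y,\delta)$, where $X\in\mathbb R^d$ is always recorded and $Y$ is recorded only if $\delta=1$. Missingness is ignorable:

$$\Pr(\delta=1\mid X,Y)=\pi(X).\tag{1}$$

The target is $F(y)=\Pr(Y\le y)$.

Kernel regression on the full covariate was studied by Cheng (1994) for the mean and by Cheng & Chu (1996) for $F$. A recent treatment of the mean is Wang, Su & Wang (2023, Theorem 1). It assumes a Lipschitz kernel of compact support and smoothness of the selection probability, the density and the regression function. Han & Ding (2026) discuss the corresponding theory for least-squares sieves.

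Hu, Follmann & Qin (2011), henceforth HFQ, regress on a scalar index $S=S(X)$ and call the result the kernel dimension reduction (KDR) estimator. Write $Q(y\mid\cdot)$ for a conditional distribution function of $Y$. Their Theorem 1 states that the estimator is asymptotically normal with variance $\sigma^2(y)/N$, where

$$\sigma^2(y)=F(y)-F^2(y)+E\big[\{\pi(X)^{-1}-1\}\{Q(y\mid S)-Q^2(y\mid S)\}\big].\tag{2}$$

Their argument splits the error into four sums and replaces the random denominators by their pointwise limits, without bounding the cost of this replacement. The variance calculation is then repeated for a smoothed version of the estimator.

We avoid dividing by a random quantity. A fitted value lies in $[0,1]$, so a one-line identity linearizes it even when its denominator vanishes. What remains is one variance calculation and one symmetrization of an integral, and these cover both versions of the estimator at once. The main proof needs no uniform convergence, trimming, Taylor expansion or limit theorem for U-statistics, and no smoothness of the kernel or of $\pi$.

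The ingredients have precedents. Controlling the expansion of a ratio through its boundedness goes back to Collomb (1977); see Doukhan & Lang (2009, Lemma 2). The variance calculation is a direct form of the projection argument of Hoeffding (1948) and Powell, Stock & Stoker (1989). The limiting summand is the augmented inverse probability weighted one of Robins, Rotnitzky & Zhao (1994).

Section 2 defines the estimators and section 3 states the results. Section 4 shows why the printed theorem must be corrected, and section 5 discusses the scope. The proofs are in the appendix.

## 2 Methodology

Let $K$ be a symmetric density with distribution function $\mathbf K$. Let $b=b_N$ be a nonrandom bandwidth and $K_b(u)=K(u/b)/b$. Put $S_i=S(X_i)$ and $W_i=\delta_i/\pi(X_i)$, so that $E(W\mid X,Y)=1$ by (1). Both KDR estimators have the form

$$N^{-1}\sum_{i=1}^N\widehat q(S_i),\qquad 
\widehat q(s)=\frac{\sum_{j=1}^NW_jK_b(s-S_j)Z_j}{\sum_{j=1}^NW_jK_b(s-S_j)}.\tag{3}$$

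The choice $Z_j=I_{[Y_j\le y]}$ gives $\widehat F(y)$, and $Z_j=\mathbf K\{(y-Y_j)/b\}$ gives the smoothed version $\widehat F_c(y)$. We set $\widehat q(s)=1/2$ when the denominator is zero. Any other constant in $[0,1]$ would serve for the theorems.

We compare (3) with the average of the independent variables

$$\psi_i=Q(y\mid S_i)+W_i\{I_{[Y_i\le y]}-Q(y\mid S_i)\}.$$

## 3 Asymptotic properties

The conditions are listed at the start of the appendix. Conditions (C1)–(C4) and $Nb^3\to0$ are those of HFQ. We add three:

- (C5) asks that $K$ and the density $g$ of $S$ be bounded, with $g$ supported on finitely many intervals.
- (C6) is a weak regularity condition on $g$, for which bounded variation suffices.
- (C7), used only for $\widehat F_c$, asks that $F$ be continuous at $y$ and that smoothing the indicator cause negligible bias.

**Theorem 1.** *Assume (C1)–(C6) and $Nb^3\to0$, and fix $y$.*

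*(i) If $Nb^2\to\infty$, then $\widehat F(y)=N^{-1}\sum_i\psi_i+o_p(N^{-1/2})$, and $N^{1/2}\{\widehat F(y)-F(y)\}$ converges in distribution to $N(0,\tau^2(y))$, where*

$$\tau^2(y)=F(y)-F^2(y)+E\big[\{\pi(X)^{-1}-1\}\{I_{[Y\le y]}-Q(y\mid S)\}^2\big].\tag{4}$$

*(ii) Suppose that*

$$\Pr\{Y\le y\mid S,\pi(X)\}=Q(y\mid S).\tag{5}$$

*Then $\tau^2(y)=\sigma^2(y)$, and the conclusions of (i) hold whenever $Nb/\log N\to\infty$.*

*Under (C7), both parts also hold for $\widehat F_c(y)$, with (5) in part (ii) required at every real $y$.*

Part (i) places no restriction on how well $S$ summarizes $X$. Condition (5) holds if either $Q(y\mid X)$ or $\pi(X)$ is a function of $S$.

**Remark 1.** Conditioning on $X$ in (4) gives

$$\tau^2(y)-\sigma^2(y)=E\big[\pi(X)^{-1}\{Q(y\mid X)-Q(y\mid S)\}\{1-2Q(y\mid S)\}\big].$$

In the setting of part (i), the printed conclusion therefore holds exactly when this expectation vanishes. The discrepancy arises in section A.1 of HFQ, where the conditional mean of the squared residual given $X$ is replaced by its conditional mean given $S$.

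**Remark 2.** HFQ's recommendation on the choice of index remains valid. The part of (4) that depends on $S$ is

$$E\big[\{\pi(X)^{-1}-1\}\{Q(y\mid X)-Q(y\mid S)\}^2\big].$$

It is nonnegative, and it is zero when $Q(y\mid X)$ is a function of $S$.

The same calculations give double robustness and a limit theorem for quantiles.

**Theorem 2.** *Assume (C1)–(C5), $b\to0$ and $Nb\to\infty$. Replace $\pi$ in the weights by a fixed function $p\le1$ that is bounded below by a positive constant. If $p=\pi$, or if $Q(y\mid X)$ is a function of $S$, then $\widehat F(y)\to F(y)$ in probability.*

**Theorem 3.** *Assume (C1)–(C6), $Nb^2\to\infty$ and $Nb^3\to0$. Let $F(\xi)=\alpha\in(0,1)$ and $F'(\xi)>0$, and put $\widehat\xi=\inf\{y:\widehat F(y)\ge\alpha\}$. Then $N^{1/2}(\widehat\xi-\xi)$ converges in distribution to $N(0,\tau^2(\xi)/F'(\xi)^2)$.*

## 4 Counterexamples

Each example satisfies all the conditions listed by HFQ, as well as (C5). Examples 2 and 3 use the notation of section A.1. The proofs of the theorems do not depend on this section.

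**Example 1: the variance must be corrected.** Let $X=(S,Y)$ be uniform on $[0,1]^2$. Let $\pi(X)=1$ if $Y\le1/2$ and $\pi(X)=1/2$ otherwise. Take $K$ uniform on $[-1/2,1/2]$, $b=N^{-2/5}$ and $y=1/4$. Then Theorem 1(i) applies, $Q(y\mid S)=1/4$, and

$$\tau^2(y)=\frac3{16}+\frac12\cdot\frac1{16}=\frac7{32},\qquad
\sigma^2(y)=\frac3{16}+\frac12\cdot\frac3{16}=\frac9{32}.$$

**Example 2: $Nb^2\to\infty$ cannot be dropped from part (i).** Keep this model and kernel, but take $y=1/2$ and $b=N^{-1/2}$. The pair $(W,Z)$ is independent of $S$. It equals $(1,1)$, $(2,0)$ and $(0,0)$ with probabilities $1/2$, $1/4$ and $1/4$.

Condition on $S_1,\dots,S_N$, and let $m\ge1$ be the number of these points in the window around $S_1$. If $T\le2m-2$ denotes the sum of $m-1$ of their weights, then by symmetry $\widehat q(S_1)-1/2$ has conditional mean

$$m\,E\left\{\frac1{4(1+T)}-\frac1{4(2+T)}\,\Big|\,m\right\}\ge\frac1{16m}.$$

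Since $Em\le1+Nb$, Jensen's inequality gives $\liminf N^{1/2}E\{\widehat F(y)-F(y)\}\ge1/16$.

A sum of $n$ independent copies of a centered variable with moments $\mu_2,\mu_4$ has fourth moment at most $n\mu_4+3n^2\mu_2^2$. By (A.2), it follows that $EA_i^4+E(1-D_i)^4\le C(Nb)^{-2}$. Identity (A.5) then gives $ER_N^2\le C/N$. Step 2 gives $EU_N^2\le C/N$, and $B_N=0$ here. Thus $N^{1/2}\{\widehat F(y)-F(y)\}$ is bounded in $L^2$, and hence uniformly integrable. Its mean stays away from zero, so it has no centered normal limit.

Biases of this kind at small bandwidths are studied in general by Cattaneo & Jansson (2018).

**Example 3: (C6) cannot be dropped.** Let $\phi$ be the cosine function rescaled to have period one, and put

$$g(s)=1+\frac1{10}\sum_{k\ge1}2^{-k/4}\phi(2^ks),\qquad
q(s)=\frac12+\frac1{10}\sum_{k\ge1}2^{-9k/8}\phi(2^ks).$$

Then $0.4<g<1.6$, $g$ is Hölder continuous of order $1/4$, $0<q<1$, and $q'$ is bounded. Let $X=S$ have density $g$ on $[0,1]$. Let $Y\in\{0,1\}$ be always observed, with $\Pr(Y=0\mid S)=q(S)$. Take $y=0$ and $K(u)=(1-|u|)_+$.

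We compute $EB_N=\int_0^1g(q_b-q)$. Defining $g_b$ and $q_b$ from the periodic functions above changes $q_b$ only within distance $b$ of the endpoints, and there by $O(b)$. With these definitions, $\int_0^1g_bq_b=\int_0^1gq$, $g-g_b=O(b^{1/4})$, and

$$(q_b-K_b*q)(s)=\frac1{g_b(s)}\int K_b(s-t)\{g(t)-g_b(s)\}\{q(t)-q(s)\}\,dt=O(b^{5/4}).$$

Put $\lambda(t)=\int K(u)\phi(tu)\,du$. Orthogonality of the cosines gives

$$EB_N=\int_0^1(g-g_b)q_b+O(b^2)
=\frac1{200}\sum_{k\ge1}2^{-11k/8}\lambda(2^kb)\{1-\lambda(2^kb)\}+O(b^{3/2}).$$

The function $\lambda$ is the squared sinc function. It takes values in $[0,1]$, and in $[0.4,0.9]$ on $[1/4,1/2]$. Keeping one term with $2^kb\in[1/4,1/2]$ shows that $EB_N\ge cb^{11/8}$ for small $b$.

For $b=N^{-0.35}$ we have $Nb^2\to\infty$ and $Nb^3\to0$, but $N^{1/2}EB_N\to\infty$. In section A.1, (C6) is used only to bound $EB_N$. Hence $N^{1/2}\{\widehat F(y)-F(y)\}\to\infty$ in probability.

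## 5 Discussion

The examples show that the printed variance must be changed, and that the printed conditions need supplementing for both the bandwidth and the index density. We do not claim that (C5) is the weakest possible condition. Our assumptions on $g$ replace the expansion $K_b*g=g+O(b^2)$, which HFQ use without listing it and which fails at the endpoints of the support. Their proof also uses a stronger form of (C7). Integrated smoothness conditions like (C6), which allow jumps at the boundary, are used for related kernel averages by Delyon & Portier (2016).

As in HFQ's Theorem 1, the index function and the selection probability are fixed. We do not treat their remark on estimated parameters, or their practical bandwidth rule, which is of order $1/N$.

## APPENDIX: PROOFS

Let $g$ be the density of $S$, taken to be zero outside its support $\mathcal S$. The conditions taken from HFQ are:

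- **(C1)** $K$ is a symmetric density with finite second moment.
- **(C2)** $\pi$ has a positive lower bound.
- **(C3)** $g$ has a positive lower bound on $\mathcal S$.
- **(C4)** $\partial Q(y\mid s)/\partial s$ is bounded, uniformly in $s$ and $y$.

The added conditions are:

- **(C5)** $K$ and $g$ are bounded, and $\mathcal S$ is a finite union of intervals.
- **(C6)** $\int_{\mathbb R}|g(s+t)-g(s)|\,ds\le C|t|^{1/2}$ for all $t$.
- **(C7)** (For $\widehat F_c$ only.) $F$ is continuous at $y$, and $E\,\mathbf K\{(y-Y)/b\}=F(y)+o(N^{-1/2})$.

Under (C1) and $Nb^3\to0$, condition (C7) holds if $F$ is twice differentiable at $y$. Throughout, $c$ and $C$ are positive constants not depending on $N$, and $N$ is large.

### A.1 Proof of Theorem 1(i)

Let $Z\in[0,1]$ be either of the two responses in (3). Define

$$q(s)=E(Z\mid S=s),\quad \varepsilon_j=Z_j-q(S_j),\quad g_b=K_b*g,\quad q_b=\{K_b*(gq)\}/g_b.$$

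The function $q$ is either $Q(y\mid\cdot)$ or $\int K(u)Q(y-bu\mid\cdot)\,du$. By (C4) and (C5), it is Lipschitz on $\mathcal S$, uniformly in $y$ and $b$. Every point of $\mathcal S$ is an endpoint of an interval of fixed length inside $\mathcal S$, so (C3) and the symmetry of $K$ bound $g_b$ from below there. Hence

$$c\le g_b\le C,\qquad |q_b-q|\le C\int K_b(t)|t|\,dt\le Cb\qquad\text{on }\mathcal S.\tag{A.1}$$

In particular the function $r=g/g_b$, set to zero outside $\mathcal S$, is uniformly bounded.

Put

$$k_{ij}=\frac{W_jK_b(S_i-S_j)}{g_b(S_i)},\quad h_{ij}=k_{ij}\{Z_j-q_b(S_i)\},\quad D_i=\frac1N\sum_jk_{ij},\quad A_i=\frac1N\sum_jh_{ij}.$$

The definitions of $g_b$ and $q_b$, together with $E(W\mid X,Y)=1$, give

$$|h_{ij}|\le k_{ij}\le C/b\ \text{ for all }i,j;\qquad E(k_{ij}\mid O_i)=1,\quad E(h_{ij}\mid O_i)=0\ \text{ for }j\ne i.\tag{A.2}$$

Given $O_i$, the terms with $j\ne i$ are independent and have second moments at most $C/b$. The term $j=i$ contributes at most $C/(Nb)$ to either average. Therefore

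$$EA_i^2+E(1-D_i)^2\le C/(Nb).\tag{A.3}$$

With $e_i=\widehat q(S_i)-q_b(S_i)$ and $u_{ij}=h_{ij}-W_j\varepsilon_j$, we have exactly

$$\frac1N\sum_i\{\widehat q(S_i)-q(S_i)-W_i\varepsilon_i\}
=\underbrace{\frac1N\sum_i(e_i-A_i)}_{R_N}
+\underbrace{\frac1{N^2}\sum_{i,j}u_{ij}}_{U_N}
+\underbrace{\frac1N\sum_i(q_b-q)(S_i)}_{B_N}.\tag{A.4}$$

We show that each term on the right is $o_p(N^{-1/2})$.

*Step 1: the ratio.* We have $|e_i|\le1$ and $e_iD_i=A_i$, even when $D_i=0$. Thus

$$e_i-A_i=e_i(1-D_i)=A_i(1-D_i)+e_i(1-D_i)^2.\tag{A.5}$$

By (A.3), $E|R_N|\le C/(Nb)=o(N^{-1/2})$.

*Step 2: the double sum.* The diagonal contributes at most $C/(Nb)$ to $|U_N|$. Off the diagonal, $E(u_{ij}\mid O_i)=0$. So for $i\ne j$ and $i'\ne j'$, the product $u_{ij}u_{i'j'}$ has mean zero unless $j'=j$ or $(i',j')=(j,i)$.

Write $v_j=E(u_{ij}\mid O_j)$ for $i\ne j$. There are at most $N^3$ products with $j'=j$ and $i'\ne i$, each with mean $Ev_1^2$. At most $2N^2$ products remain, each with mean at most $C/b$. Hence

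$$N\,E\Big(N^{-2}\sum_{i\ne j}u_{ij}\Big)^2\le Ev_1^2+C/(Nb).$$

Now

$$v_1=W_1\int K_b(s-S_1)\big[\{r(s)-1\}\varepsilon_1+r(s)\{q(S_1)-q_b(s)\}\big]\,ds.$$

This is bounded, and the second term in brackets contributes $O(b)$ by (A.1) and the Lipschitz property. Consequently

$$Ev_1^2\le CE|v_1|\le C\int g_b|r-1|+Cb=C\int|g-g_b|+Cb\to0,$$

since $K_b*g\to g$ in $L^1$ for every density $g$.

*Step 3: the bias.* By (A.1), $\operatorname{var}(B_N)\le Cb^2/N$. For the mean, interchange $s$ and $t$ and average the two expressions:

$$\begin{aligned}
EB_N&=\iint_{\mathcal S^2}K_b(s-t)\,\frac{g(s)g(t)}{g_b(s)}\,\{q(t)-q(s)\}\,ds\,dt\\
&=\frac12\iint_{\mathcal S^2}K_b(s-t)\,r(s)r(t)\,\{q(t)-q(s)\}\{g_b(t)-g_b(s)\}\,ds\,dt.
\end{aligned}$$

As an average of translates of $g$, the function $g_b$ satisfies (C6) with the same constant. Substituting $t=s+bu$ gives

$$|EB_N|\le C\int K(u)|bu|^{3/2}\,du\le Cb^{3/2}=o(N^{-1/2}).$$

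*Conclusion.* For $\widehat F$ we have $q(S_i)+W_i\varepsilon_i=\psi_i$, so (A.4) is the required expansion. For $\widehat F_c$, the differences $q(S_i)+W_i\varepsilon_i-\psi_i$ are independent. By (C7), they have mean $o(N^{-1/2})$ and variance at most $CE(Z-I_{[Y\le y]})^2\to0$. Their average is thus $o_p(N^{-1/2})$, and the same expansion holds.

Finally,

$$\psi=I_{[Y\le y]}+(W-1)\{I_{[Y\le y]}-Q(y\mid S)\}.$$

Given $(X,Y)$, the factor $W-1$ has mean zero and variance $\pi(X)^{-1}-1$. So $\psi$ has mean $F(y)$ and variance (4), and the central limit theorem completes the proof. ∎

### A.2 Proof of Theorem 1(ii)

Conditioning on $(S,\pi(X))$ in (4) gives (2).

Let $\mathcal G$ be generated by all the pairs $(S_i,W_i)$. By (1), $\delta$ is independent of $Y$ given $(S,\pi(X))$. By (5), the $\varepsilon_j$ are therefore independent and centered given $\mathcal G$.

Section A.1 used $Nb^2\to\infty$, as opposed to $Nb\to\infty$, only for the diagonal of $U_N$ and for $R_N$. Now $Eu_{ii}=E\{k_{ii}(q-q_b)(S_i)\}=O(1)$ and $\operatorname{var}(u_{ii})\le C/b^2$. The diagonal is thus $O_p(N^{-1}+N^{-3/2}b^{-1})=o_p(N^{-1/2})$.

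For $R_N$ we use Bernstein's inequality. It states that a sum of independent centered variables, bounded in absolute value by $a$ and with total variance $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2ax/3)\}$. With (A.2), applied conditionally on $O_i$, it gives

$$\Pr\Big(\max_i|D_i-1|>\eta\Big)\le2N\exp(-c\eta^2Nb)\to0$$

for each fixed $\eta\in(0,1)$. Put $m_i=1/D_i-1$, or $m_i=0$ if $D_i=0$. Then $M=\max_i|m_i|$ is $\mathcal G$-measurable and $o_p(1)$. With probability tending to one,

$$R_N=\frac1N\sum_im_iA_i=\frac1N\sum_im_iA_i'+\frac1N\sum_j\varepsilon_j\Big(\frac1N\sum_im_ik_{ij}\Big),$$

where $A_i'=N^{-1}\sum_jk_{ij}\{q(S_j)-q_b(S_i)\}$.

Given $O_i$, the off-diagonal summands of $A_i'$ are independent and centered, with second moments at most $C\int K_b^2(t)(|t|+b)^2dt\le Cb$. The diagonal summand is bounded. Hence $E(A_i')^2\le C/N$, and the first sum is $o_p(N^{-1/2})$.

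Given $\mathcal G$, the second sum has second moment at most $M^2N^{-2}\sum_j(N^{-1}\sum_ik_{ij})^2$. For $i\ne j$ we have $E(k_{ij}\mid O_j)\le C$ and $Ek_{ij}^2\le C/b$, so conditioning on $O_j$ gives $E(N^{-1}\sum_ik_{ij})^2\le C$. The conditional second moment is thus $o_p(1/N)$, and Chebyshev's inequality finishes the proof. ∎

### A.3 Proof of Theorem 2

Now $W=\delta/p(X)$, and either hypothesis gives $E(W\varepsilon\mid S)=0$. In the definitions of $g_b$ and $q_b$, replace $g(s)$ by $g(s)E(W\mid S=s)$, which lies between two positive constants on $\mathcal S$. Then (A.1)–(A.3) still hold. By (A.5), $|e_i|\le|A_i|+|1-D_i|$, so

$$E\Big|\widehat F(y)-N^{-1}\sum_iQ(y\mid S_i)\Big|\le C(Nb)^{-1/2}+Cb\to0.$$

The law of large numbers gives the result. ∎

### A.4 Proof of Theorem 3

Fix $t$ and put $y_N=\xi+tN^{-1/2}$. The bounds in Steps 1–3 are uniform in $y$, so they apply to $Z=I_{[Y\le y_N]}$. Since $E(Z-I_{[Y\le\xi]})^2\to0$, the concluding argument of section A.1, centered at $EZ=F(y_N)$, shows that $N^{1/2}\{\widehat F(y_N)-F(y_N)\}$ converges in distribution to $N(0,\tau^2(\xi))$.

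Also $N^{1/2}\{F(y_N)-\alpha\}\to tF'(\xi)$ and $\tau^2(\xi)\ge\alpha(1-\alpha)>0$. As $\widehat F$ is nondecreasing and right continuous,

$$\Pr(\widehat\xi\le y_N)=\Pr\{\widehat F(y_N)\ge\alpha\}\to\Phi\{tF'(\xi)/\tau(\xi)\},$$

where $\Phi$ is the standard normal distribution function. ∎
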